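# Communication gaps in two-sensor set-valued state estimation on the feasible strings of finite state machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors observe a finite non-deterministic state machine through symbolwise aggregations that jointly determine its external signal. We ask how many bits they must exchange to recover the monolithic state set after $\ell$ steps. They may interact, use shared randomness and fail with small probability, and they need only be correct on strings that the machine can generate. We show that the cost is either polylogarithmic or linear in $\ell$. It is linear exactly when the monolithic estimator contains what we call a hidden switch. If only a prescribed function of the state set is required, such as an alarm, the cost is either linear or $O(\ell^{1-\delta})$, with $\delta>0$ depending on the machine. Neither exponent can be made uniform: for every integer $j\ge2$ there are estimation problems of cost $\Theta(\log^j\ell)$ and decision problems of cost $\Theta(\ell^{1-1/j})$. Whether a given machine has linear estimation cost is undecidable. The upper bounds extend to any fixed number of sensors; the linear lower bounds are proved for two.

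## I. Introduction

A set-valued estimator returns all states of a plant that are compatible with its model and the measured data. For hybrid and discrete event systems, such estimators are often realized by $\ell$-complete automata, which store the last $\ell$ measurements and typically grow exponentially with $\ell$. Building on [2], Bajcinca, Kouhi, Nenchev and Raisch [1] proposed to divide the measurement among coarse sensors, run one estimator per sensor, and intersect the results. They proved that nothing is lost if the transition relation splits into non-deterministic chains and the sensors are chosen accordingly; see [3] for an extension. For other machines, or for sensors dictated by the plant, the intersection may carry no information at all. One then wants to know whether another fusion rule recovers the monolithic estimate cheaply, or whether the data must be centralized after all.

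In this paper, that question is answered for every finite state machine and every decomposition into two sensors. A fusion rule is any interactive protocol with shared randomness and bounded error. Its cost is the number of bits exchanged, and local computation is not charged. We identify a single obstruction, the *hidden switch*. If it is present, every protocol needs $\Omega(\ell)$ bits on strings of length $\ell$, so sending all the data is optimal up to a constant factor. If it is absent, a nested bisection recovers the exact state set with polylogarithmically many bits (Theorem 1). For decisions derived from the state set there is a second, narrower gap: the cost is linear or smaller by a power of $\ell$ (Theorem 2).

An estimator relies on its model, so correctness is required only on feasible strings. In communication complexity [4] this is called a promise, and it changes the answer. The closest earlier classification is that of Tesson and Thérien [5]. They treat membership in a regular language, with letters alternating between two parties and no promise. They find four randomized costs, namely $O(1)$, $\Theta(\log\log\ell)$, $\Theta(\log\ell)$ and $\Theta(\ell)$, determined by the syntactic monoid. Here infinitely many costs occur, and the boundary of the linear class is undecidable. The technical difficulty is that the sensors cannot in general compute how a piece of the string acts on the estimator, since this includes checking feasibility. Our protocol computes an extension of that action instead.

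Several ingredients come from elsewhere. The lower bound adapts the argument of Bar-Yossef, Jayram, Kumar and Sivakumar for the $L_\infty$ problem [6]. Enclosing a factor between two elements of equal depth is an idea from the theory of unambiguous concatenation [7], [8], and induction over the ideals of a monoid is used for query algorithms in [9]. Our closure operation corresponds to the abelian embeddings of [10]. Related undecidability results, concerning the existence of local decision maps, appear in [11]–[13].

Section II fixes the algebraic description of the monolithic estimator. Section III introduces protocols and hidden switches and proves the main theorem. Section IV treats decisions, undecidability and the examples showing that the exponents are not uniform.

We use the following notation. The set of finite strings over $W$, including the empty one, is $W^*$, and $|w|$ is the length of $w$. Products of sets are taken elementwise. Constants in asymptotic statements may depend on the machine and its sensors, but not on $\ell$.

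## II. Preliminaries

### A. State machines & estimates

As in [1], a state machine is a tuple $P=(X,W,\Delta,X)$ with state space $X$, external signal space $W$ and transition relation $\Delta\subseteq X\times W\times X$. Every state may be initial. Throughout, $X$ and $W$ are finite.

For $Z\subseteq X$ and $w\in W^*$, let $Zw$ be the set of end points of paths that start in $Z$ and carry $w$. The predicted state set is $\rho(w)=Xw$, and $w$ is *feasible* if $\rho(w)\neq\emptyset$. The estimated state set $\chi$ of [1] satisfies

$$\chi(w\omega)=\rho(w)\cap\chi(\omega),\qquad \rho(w\omega)=\chi(w\omega)\,\omega ,$$

where $\chi(\omega)$ consists of the states at which the symbol $\omega$ is enabled. Transmitting one symbol takes a bounded number of bits, so the costs of $\chi$ and $\rho$ differ by at most a constant. We work with $\rho(w)$ and call it the *estimate*.

### B. Actions & depth

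The monolithic estimator has the finite state space $Q=\{\rho(w);\ w\text{ feasible}\}$. The *action* $[w]$ of a string is the partial map on $Q$ which sends $Z$ to $Zw$ and is undefined if $Zw=\emptyset$. Maps are applied on the right, so $[ww']=[w][w']$, and the actions form a finite monoid $M$. We write $s\subseteq t$ if the partial map $t$ extends $s$. This relation is preserved by products. For $r\in M$, put

$$Y_r=\{y\in W^*;\ [y]=r\}.$$

Write $t\preceq s$ if $t\in MsM$, and $t\prec s$ if in addition $s\not\preceq t$. The *depth* $d(t)$ is the largest $j$ for which a chain $t=s_j\prec\dots\prec s_0$ exists. The largest depth in $M$ is denoted by $h$. The following facts are standard.

**Proposition 1.** *If $t\preceq s$, then $d(t)\ge d(s)$. If $d(t)=d(s)$, then $t\in sM$ implies $s\in tM$, and $t\in Ms$ implies $s\in Mt$.*

*Proof.* Let $t\preceq s$. If $t\prec s$, then $d(t)>d(s)$. Otherwise the depths agree and $s=\alpha t\beta$ for some $\alpha,\beta\in M$. If moreover $t=sr$, then $s=\alpha^n s(r\beta)^n$ for all $n$. Choosing $n\geq1$ with $(r\beta)^n$ idempotent gives $s=s(r\beta)^n\in tM$. The last claim is symmetric. ∎

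## III. Decentralized estimation scheme

### A. Sensors & protocols

A decomposition of the signal space consists of aggregation functions $\mathcal A_k:W\to V_k$, $k=1,\dots,p$, whose values jointly determine the symbol. They are applied to strings symbol by symbol. Sensor $k$ knows $\mathcal A_k(w)$, and hence the length of $w$.

In a *protocol*, the sensors take turns broadcasting one bit. Each bit may depend on the sender's string, the earlier bits and a shared source of randomness. The output is a function of the broadcast bits, the length of the string and the randomness. The *cost* is the number of broadcast bits. Note that a protocol can be run on any tuple of local strings of equal length, feasible or not. We say that a piece of $w$ is *revealed* if all sensors broadcast their parts of it.

Let $C(\ell)$ be the least cost of a protocol which outputs $\rho(w)$ with probability at least $2/3$ for every feasible $w$ with $|w|\le\ell$. Revealing everything gives $C(\ell)=O(\ell)$. If the intersection scheme of [1] is exact, then $C(\ell)=O(1)$.

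### B. Hidden switches

Consider the free abelian group generated by the pairs $(k,v)$ with $v\in V_k^*$, and assign to a string the vector

$$\langle w\rangle=\sum_{k=1}^p\big(k,\mathcal A_k(w)\big).$$

The *closure* $\overline Y$ of $Y\subseteq W^*$ consists of all $w\in W^*$ such that $\langle w\rangle$ is an integer combination of vectors $\langle y\rangle$ with $y\in Y$. Only strings $y$ of length $|w|$ are needed in such a combination. We have

$$\overline\emptyset=\emptyset,\qquad Y\subseteq\overline Y,\qquad Y\subseteq Y'\Rightarrow\overline Y\subseteq\overline{Y'},\qquad \overline Y\;\overline{Y'}\subseteq\overline{YY'}.\tag{1}$$

For the last inclusion, define a bilinear product by $(k,v)(k,v')=(k,vv')$ and $(k,v)(k',v')=0$ for $k\ne k'$. Then $\langle w\rangle\langle w'\rangle=\langle ww'\rangle$.

**Proposition 2.** *For every $Y\subseteq W^*$ and $0<\varepsilon<1/2$, the sensors can test whether $w\in\overline Y$ with $O(\log(1/\varepsilon))$ bits. Members are always accepted, and non-members are accepted with probability at most $\varepsilon$.*

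*Proof.* Take the group generated by the pairs of length $|w|$, modulo the vectors $\langle y\rangle$ of the strings $y\in Y$ of that length. The sensors share a Haar-distributed character $\psi$ of this group, with values in $\mathbb R/\mathbb Z$. Sensor $k$ broadcasts $\psi(k,\mathcal A_k(w))$, rounded to the nearest multiple of $1/(8p)$. The sum of these values is within $1/16$ of $\psi(\langle w\rangle)$. Accept if it is within $1/8$ of zero.

If $w\in\overline Y$, then $\psi(\langle w\rangle)=0$. Otherwise $\psi(\langle w\rangle)$ is uniform on a non-trivial closed subgroup of $\mathbb R/\mathbb Z$, so its distance from zero is at least $1/4$ with probability at least $1/3$. Repeat independently, and accept only if all repetitions accept. ∎

For $Z,Z'\in Q$, let $L(Z,Z')=\{y;\ Zy=Z,\ Z'y=Z'\}$ be the set of their common loops.

**Definition 1.** A *hidden switch* consists of distinct estimates $Z,Z'\in Q$ and a string $x$ such that

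$$Zx=Z'\qquad\text{and}\qquad x\in\overline{L(Z,Z')}.$$

*Example 1.* In the chain decompositions of [1], $W$ is partitioned so that, within each part, every state has at most one outgoing symbol and at most one predecessor. Each sensor reports the part of the current symbol. Reading backwards, the final state of a path and the string of one sensor therefore determine the full string. Now let $Zx=Z'$ with $x\in\overline{L(Z,Z')}$. Some $y\in L(Z,Z')$ has $\mathcal A_1(y)=\mathcal A_1(x)$. Both $x$ and $y$ are carried by paths ending in any given state of $Z'$. Hence $x=y$ and $Z'=Z$, so these decompositions have no hidden switch. ∎

The next statement explains the name. With two sensors, a string in the closure of $Y$ can be concealed among many strings from $Y$. The proof follows [6].

**Proposition 3.** *Let $p=2$ and $x\in\overline Y$. There is a constant $N$ such that, for every $m\ge1$, there are random strings $\lambda_0,\lambda_1$ of length $m|x|$ with the following properties.*

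1. *$\lambda_0$ is a concatenation of $m$ strings from $Y$, and $\lambda_1$ is such a concatenation with one factor replaced by $x$.*
2. *For every protocol of cost $c$, the output distributions on $\lambda_0$ and $\lambda_1$ have total variation distance at most $2N\sqrt{c/m}$.*

*The bound persists if both strings are placed between a random prefix and suffix independent of them.*

*Proof.* Regard each $y\in Y$ of length $|x|$ as an edge joining $(1,\mathcal A_1(y))$ to $(2,\mathcal A_2(y))$. Let $K$ be the component of $(1,\mathcal A_1(x))$ in this bipartite graph. Map the vertices of $K$ to $+1$ or $-1$ according to their side, and all other vertices to $0$. The resulting homomorphism vanishes on every edge, hence on $\langle x\rangle$. Thus $(2,\mathcal A_2(x))\in K$.

Consequently there are $y_0,\dots,y_N\in Y$ with $\mathcal A_1(y_0)=\mathcal A_1(x)$ and $\mathcal A_2(y_N)=\mathcal A_2(x)$, such that consecutive strings agree for at least one sensor. Repeating a string if necessary, assume $N\ge1$.

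For $i=1,\dots,m$, draw $J_i\in\{0,\dots,N-1\}$ and $E_i\in\{0,1\}$ independently and uniformly, and concatenate the blocks $y_{J_i+E_i}$. Replacing a uniformly chosen block by $y_N$ defines $\lambda_0$, and replacing it by $x$ defines $\lambda_1$. By fixing the shared randomness, the prefix and the suffix, it suffices to consider a deterministic protocol.

Let $T$ be its transcript on the unmodified concatenation. The $E_i$ are independent given $J$, so the mutual information, in bits, satisfies

$$\sum_i I(E_i;T\mid J)\le I(E;T\mid J)\le c.\tag{2}$$

Fix $i$ and the values $J_{i'}$ for $i'\ne i$. Let $\pi_z$ be the distribution of the transcript when block $i$ is replaced by $z$. Every remaining bit $E_{i'}$ affects at most one sensor, so the two local strings are independent. The pairs of local strings producing a given transcript $\tau$ form a product set. Therefore

$$\pi_z(\tau)=\varphi(\mathcal A_1(z),\tau)\,\vartheta(\mathcal A_2(z),\tau)$$

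with non-negative functions $\varphi,\vartheta$. This product is a probability distribution in $\tau$ for every pair of local blocks.

Let $H$ be the Hellinger metric, $H^2(\pi,\pi')=1-\sum\sqrt{\pi\pi'}$. We use two standard inequalities [6]. Total variation distance is at most $\sqrt2H$. If a uniform bit selects between $\pi$ and $\pi'$, then a sample carries at least $H^2(\pi,\pi')$ bits of information about it. Let $\mathbb E$ denote the average over $i$ and the $J_{i'}$. The triangle and Cauchy–Schwarz inequalities, together with (2), give

$$\mathbb E\,H^2(\pi_{y_0},\pi_{y_N})\le N\,\mathbb E\sum_{n<N}H^2(\pi_{y_n},\pi_{y_{n+1}})\le N^2c/m .$$

Abbreviate $\pi_{y_n}=\varphi_n\vartheta_n$, so that $\pi_x=\varphi_0\vartheta_N$. Then

$$1-H^2(\pi_{y_0},\pi_{y_N})\le\tfrac12\sum_\tau\sqrt{\varphi_0\varphi_N}\,(\vartheta_0+\vartheta_N)\le 1-\tfrac12H^2(\pi_x,\pi_{y_N}).$$

The second step uses that $\varphi_0\vartheta_0$ and $\varphi_N\vartheta_0$ are both distributions. Hence $\mathbb E\,H^2(\pi_x,\pi_{y_N})\le2N^2c/m$. The average total variation distance of $\pi_x$ and $\pi_{y_N}$ is thus at most $2N\sqrt{c/m}$, which proves the claim. ∎

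Suppose now that $p=2$ and that $Z,Z',x$ form a hidden switch. Apply Proposition 3 to $Y=L(Z,Z')$, and choose $w_0$ with $\rho(w_0)=Z$. The strings $w_0\lambda_0$ and $w_0\lambda_1$ are feasible, with estimates $Z$ and $Z'$. The outputs of a correct protocol on them have total variation distance at least $1/3$. It follows that

$$C(|w_0|+m|x|)\ge \frac{m}{36N^2}\qquad(m\ge1).\tag{3}$$

### C. Bridges & labels

We turn to the upper bound, for arbitrary $p$. Its basic step passes over a long piece of the string without revealing it. For $s,s',t\in M$, put

$$B(s,s',t)=\{y;\ s[y]s'=t\}.$$

**Definition 2.** An element $t\in M$ is a *bridge* for $(s,x,s')$ if $d(t)=d(s)=d(s')$ and $x\in\overline{B(s,s',t)}$.

If $s$ and $s'$ are known, a search for a bridge takes at most $|M|$ of the tests in Proposition 2. To describe what a bridge says about $x$, define for every idempotent $e\in M$

$$U_e=\{e[z]e;\ z\in\overline{Y_e}\}.\tag{4}$$

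**Proposition 4.** *Let $t$ be a bridge for $(s,x,s')$. Then $s[x]s'\in U_e\,t$ for an idempotent $e$ depending only on $s,s',t$. If there is no hidden switch, then $s[x]s'\subseteq t$.*

*Proof.* By (1), $B(s,s',t)$ contains a string $y_0$. Proposition 1 yields $\alpha,\beta\in M$ with $s=t\alpha$ and $s'=\beta t$. Put $\gamma=\alpha[y_0]\beta$, so that $t\gamma t=t$. Then $e=t\gamma$ is idempotent, and

$$et=t,\qquad es=s,\qquad s'\gamma t=s'.$$

Choose strings $a,a'$ with $[a]=s$ and $[a']=s'\gamma$. We have $aB(s,s',t)a'\subseteq Y_e$, so $z=axa'\in\overline{Y_e}$ by (1). Finally, $e[z]e\,t=es[x]s'\gamma t=s[x]s'$.

For the second claim it suffices to show that $e[z]e\subseteq e$. Let $Z'=Z_0\,e[z]e$ be defined, and put $Z=Z_0e$. Both estimates are fixed by $e$, so $Y_e\subseteq L(Z,Z')$. For any $y\in Y_e$, the string $zy$ lies in $\overline{Y_eY_e}\subseteq\overline{L(Z,Z')}$ and sends $Z$ to $Z'$. In the absence of a hidden switch, $Z'=Z$. ∎

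For the rest of the construction, assume that there is no hidden switch. Call $r\in M$ a *label* of a string $w$ if

$$[w]\subseteq r\qquad\text{and}\qquad w\in\overline{Y_r}.$$

A label of a feasible string gives its estimate, since $\rho(w)=Xr$. The second condition will make the outcomes of different tests consistent with one another. By (1) and Proposition 4, labels are produced by three rules:

- The action $[w]$ is a label of $w$.
- If $a,a'$ have labels $s,s'$, then $ss'$ is a label of $aa'$.
- If $a,a'$ have labels $s,s'$ and $t$ is a bridge for $(s,x,s')$, then $t$ is a label of $axa'$.

### D. Nested bisection

We construct procedures $S_0,S_1,\dots$ which operate on any interval $w$ of the observed string with publicly known end points. Procedure $S_j$ returns a prefix of $w$ together with a label, such that *the prefix is all of $w$, or its label has depth at least $j$.* Its mirror image $S_j'$ returns a suffix with the same guarantee. The three rules are left-right symmetric, so only $S_j$ needs a description. For now, suppose that no test errs.

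Procedure $S_0$ returns the empty prefix, labeled by the identity. Procedure $S_{j+1}$ has four steps.

*Step 1.* Run $S_j$ on $w$, obtaining a prefix $a$ with label $s$. If $a=w$ or $d(s)>j$, return it. Otherwise $d(s)=j$.

*Step 2.* Run $S_j'$ on the remainder of $w$, obtaining a suffix $a'$ with label $s'$. If $w=aa'$, return $w$ with label $ss'$. Otherwise $w=axa'$ and $d(s')\ge j$. If $(s,x,s')$ has a bridge $t$, return $w$ with label $t$.

*Step 3.* The following invariant now holds.

> The string $axa'$ is a prefix of $w$. Its pieces $a,a'$ have labels $s,s'$ with $d(s)=j\le d(s')$. No $t$ of depth $j$ satisfies $x\in\overline{B(s,s',t)}$.

Indeed, such a $t$ would force $d(s')=j$ by Proposition 1, and would be a bridge. While $|x|\ge2$, split $x=x_1x_2$ with $|x_1|=\lfloor|x|/2\rfloor$. Run $S_j$ on $x_2$, obtaining $x_2=zx_3$ and a label $r$ of $z$. There are three cases.

(i) *The string $x_3$ is empty.* Continue with the pieces $a,\ x_1,\ za'$, the last one labeled by $rs'$. If $x_1\in\overline{B(s,rs',t)}$ for some $t$ of depth $j$, then

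$$x\in\overline{B(s,rs',t)}\;\overline{Y_r}\subseteq\overline{B(s,s',t)},$$

contrary to the invariant. So the invariant persists.

(ii) *The string $x_3$ is non-empty and $(s,x_1,r)$ has no bridge.* Then $d(r)\ge j$ by the guarantee of $S_j$. Continue with the pieces $a,\ x_1,\ z$, which satisfy the invariant.

(iii) *The string $x_3$ is non-empty and $(s,x_1,r)$ has a bridge $t_1$.* Continue with the pieces $ax_1z,\ x_3,\ a'$, the first one labeled by $t_1$, which has depth $j$. If $x_3\in\overline{B(t_1,s',t)}$ for some $t$ of depth $j$, then

$$x\in\overline{B(s,r,t_1)}\;\overline{Y_r}\;\overline{B(t_1,s',t)}\subseteq\overline{B(s,s',t)},$$

again a contradiction. So the invariant persists.

In every case the new gap has length at most $\lceil|x|/2\rceil$.

*Step 4.* Once $|x|\le1$, reveal $x$ and return $axa'$ with label $t=s[x]s'$. We have $d(t)\ge j$ and $x\in B(s,s',t)$. The invariant excludes $d(t)=j$, so $d(t)\ge j+1$, as required.

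No element has depth $h+1$. Hence $S_{h+1}$ labels the entire observed string and yields its estimate.

To bound the cost, put $n=\lceil\log_2\ell\rceil$ and let $T_j$ bound the number of bridge searches and revealed symbols in $S_j$ and $S_j'$. Step 3 has at most $n$ rounds, so we may take

$$T_0=0,\qquad T_{j+1}=(n+2)(T_j+1).$$

Thus $T_{h+1}=O(\log^{h+1}\ell)$. Perform each test with error probability $\varepsilon/(|M|T_{h+1})$, and stop if the bound on the number of operations is exceeded. The protocol then fails with probability at most $\varepsilon$ and uses

$$O\big(\log^{h+1}\ell\cdot(\log\log\ell+\log(1/\varepsilon))\big)$$

bits. Together with (3), this establishes the main result.

**Theorem 1.** *Let $P$ be a finite state machine with a decomposition into $p$ sensors, and let $C(\ell)$ be the randomized cost of computing its estimate on feasible strings.*

*(a) If there is no hidden switch, then $C(\ell)=O(\log^{h+1}\ell\cdot\log\log\ell)$.*

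*(b) If $p=2$ and there is a hidden switch, then $C(\ell)=\Theta(\ell)$.*

The construction used only the properties (1) and a membership test. These properties also hold for

$$\widehat Y=\bigcap_{k=1}^p\mathcal A_k^{-1}(\mathcal A_k(Y)).$$

Membership in $\widehat Y$ is decided without error by intersecting one-bit local verdicts. Moreover, an automaton for $\widehat Y$ can be constructed from one for $Y$. This gives an error-free version under a condition that can be checked.

**Corollary 1.** *For any $p$, suppose that there are no distinct $Z,Z'\in Q$ and $x\in\widehat{L(Z,Z')}$ with $Zx=Z'$. Then a deterministic protocol computes the estimate of every feasible string with $O(\log^{h+1}\ell)$ bits. The hypothesis is decidable.*

By the argument of Example 1, the chain decompositions of [1] satisfy this hypothesis.

*Example 2.* Let $X=\{\xi_0,\xi_1\}$ and $W=\{00,01,10,11\}$, where sensor $k$ reads the $k$-th bit. In Table I, "$\omega$ sets $\xi$" means that $\omega$ leads from both states to $\xi$. All other symbols leave the state unchanged. For all three machines both local estimates are always $X$, so their intersection carries no information.

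| Machine | Transitions | Cost of the exact estimate |
|---|---|---|
| Latch | $11$ sets $\xi_1$ | linear |
| Comparator | $01$ sets $\xi_0$, $10$ sets $\xi_1$ | polylogarithmic, randomized |
| Sample and hold | $10$ sets $\xi_0$, $11$ sets $\xi_1$ | polylogarithmic, deterministic |

*Table I. Three machines with the same local estimates.*

The latch has a hidden switch from $X$ to $\{\xi_1\}$, because $\langle11\rangle=\langle10\rangle+\langle01\rangle-\langle00\rangle$. Its estimation problem is set disjointness.

For the comparator, the common loops of two distinct estimates are the strings on which the sensors agree. This set equals its closure, so Theorem 1(a) applies. Randomness is necessary here: the estimate is $X$ exactly when the local strings are equal, and deterministic equality testing takes linearly many bits [4].

For the third machine, the common loops are the strings on which sensor 1 reads only zeros, and Corollary 1 applies. ∎

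## IV. Decentralized decisions using random sampling

In diagnosis or safety monitoring, one needs only a function $f$ of the estimate, for example whether it contains a faulty state. Let $C_f(\ell)$ be defined like $C(\ell)$, with required output $f(\rho(w))$. This may be sublinear even when the estimate itself is not.

### A. Masked decisions

Let $\mathcal U$ be the family of all finite products of singletons in $M$ and sets $U_e$ from (4). It plays the role of the saturated families in [8].

**Definition 3.** A function $f$ on $Q$ is *masked* if some $U\in\mathcal U$ contains elements $s,s'$ such that $Xs$ and $Xs'$ are defined and $f(Xs)\ne f(Xs')$.

Suppose first that $p=2$ and $f$ is masked. Write $U$ as a product of $n$ generators, and factor $s$ and $s'$ accordingly. We build two random strings factor by factor. A singleton factor is represented in both by the same fixed string.

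For a factor $U_e$, let $e[z]e$ and $e[z']e$ be the corresponding factors of $s$ and $s'$. Apply Proposition 3 with $Y=Y_e$ to $z$ and, independently, to $z'$. This gives $\lambda_0,\lambda_1$ and $\lambda_0',\lambda_1'$. With a fixed $y\in Y_e$, use

$$y\,\lambda_1\,y\,\lambda_0'\,y\qquad\text{and}\qquad y\,\lambda_0\,y\,\lambda_1'\,y$$

in the first and second string, respectively. These pieces have the actions $e[z]e$ and $e[z']e$. Different factors are sampled independently.

The two resulting strings have the same length $O(m)$ and the actions $s$ and $s'$. They are therefore feasible and require different outputs. One passes from the first to the second by at most $2n$ replacements, each changing the output distribution by $O(\sqrt{c/m})$. The intermediate strings may be infeasible, but Proposition 3 does not assume that the protocol is correct. Hence $c=\Omega(m)$, and $C_f(\ell)=\Omega(\ell)$.

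Now let $p$ be arbitrary and suppose that $f$ is not masked. It suffices to find a set $U\in\mathcal U$ containing $[w]$, since then $f(\rho(w))=f(Xs)$ for any $s\in U$ with $Xs$ defined.

Put $b=\lceil\ell^{1/(h+1)}\rceil$ and $q=b^{-1/2}$, where $\ell\geq2$. Pad $w$ to $b^{h+1}$ positions, the additional ones holding the empty string. The following recursion encloses the action of an interval in a member of $\mathcal U$. A single position is simply revealed. A longer interval is treated in three steps.

1. Split it into $b$ children with equally many positions, and reveal each child independently with probability $q$.
2. Among the revealed children, consider those whose action has the largest depth. If there are at least two, let $a,a'$ be the first and last, and let $x$ be the string between them. Search for a bridge $t$ for $([a],x,[a'])$. If one is found, Proposition 4 encloses $[axa']$ in a known set $U_e\,t\in\mathcal U$.
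3. Enclose each remaining revealed child by a singleton, and each remaining unrevealed child by a recursive call. Return the ordered product of these sets.

We claim that the expected fraction of revealed positions is at most $3(j+1)q$, for every interval with at least $b^{j+1}$ positions whose action has depth at most $j$.

Call a child *heavy* if its action has the same depth as that of the interval. If two or more heavy children are revealed, then $a$ and $a'$ are heavy, and $[axa']$ is a bridge by Proposition 1. The search then succeeds, because members are never rejected. Thus a heavy child is passed to the recursion only if there is no revealed heavy child before it, or none after it. The expected number of such children is at most $2/q$. Even if they are eventually revealed in full, they contribute an expected fraction of at most $2/(qb)=2q$.

The first step contributes $q$. The other children have depth at most $j-1$ and at least $b^j$ positions. They contribute at most $3jq$ by induction, and do not exist if $j=0$. This proves the claim.

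Taking $j=h$, the expected number of revealed symbols is at most $3(h+1)b^{h+1/2}$. Stop if six times this number is exceeded, which happens with probability at most $1/6$. There are at most $2b^h$ bridge searches. With $O(\log b)$ bits each, they are all correct with probability at least $5/6$. The total cost is $O(b^{h+1/2})$, and we have proved the second gap theorem.

**Theorem 2.** *Let $P$ be a finite state machine with a decomposition into $p$ sensors, and let $C_f(\ell)$ be the randomized cost of computing a function $f$ of its estimate on feasible strings.*

*(a) If $f$ is not masked, then $C_f(\ell)=O(\ell^{1-1/(2h+2)})$.*

*(b) If $p=2$ and $f$ is masked, then $C_f(\ell)=\Theta(\ell)$.*

### B. Space complexity & undecidability

The lower bounds apply in particular to schemes built from $\ell$-complete automata. Suppose each of two sensors runs a finite automaton, and some fusion rule recovers the estimate from their states for all feasible strings of length at most $\ell$. Either sensor can send its state to the other, which announces the estimate. So if there is a hidden switch, both automata need $2^{\Omega(\ell)}$ states, whatever the fusion rule.

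The remaining constructions are described by deterministic automata with one initial state and a partial transition function. Such an automaton becomes a non-blocking machine in the sense of Section II as follows. Add a state which has transitions to all states, including itself, under every original symbol. Then add a start symbol, recognized by all sensors, which leads from every state to the initial one.

The estimate is $X$ until the first start symbol. Afterwards it is the singleton containing the state of the automaton, run from the most recent start symbol. Estimation thus amounts to computing the state of the automaton, given that its run is defined. After adding an end symbol, the same construction shows that Theorem 2 covers the problem of distinguishing any two disjoint regular languages over $V_1\times V_2$.

**Proposition 5.** *No algorithm can decide, for a given finite state machine with two sensors, whether $C(\ell)=\Theta(\ell)$. This remains true under the guarantee that otherwise $C(\ell)=O(\log\ell)$.*

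*Proof.* Take a deterministic Turing machine started on a blank one-sided tape. Normalize it so that, if it halts, it does so after at least two steps, in a unique halting state, with a blank tape and the head on the first cell. Encode configurations on $n$ cells by strings of length $n$, attaching the control state to the cell under the head. Let $\iota_n$ and $\eta_n$ be the initial and the halting configuration.

A *block* is a pair $(u,v)$ of configurations of equal length, read by sensors 1 and 2, followed by a delimiter seen by both. It is *idle* if $v$ equals $u$ or its successor, and *special* if $(u,v)=(\iota_n,\eta_n)$. Both sets of blocks are regular, and they are disjoint. Our automaton reads exactly the prefixes of sequences of such blocks. Its state consists of the state of a block recognizer, reset at each delimiter, and a flag recording whether a special block has been completed.

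Suppose the Turing machine halts, through configurations $\iota_n=u_0,\dots,u_N=\eta_n$. Omitting delimiters,

$$\langle(u_0,u_N)\rangle=\sum_{0\le i<N}\langle(u_i,u_{i+1})\rangle-\sum_{0<i<N}\langle(u_i,u_i)\rangle .$$

Idle blocks preserve both values of the flag, whereas the special block sets it. This is a hidden switch, so $C(\ell)=\Theta(\ell)$.

Suppose it does not halt. Color a configuration on $n$ cells according to whether it leads to $\eta_n$ within these cells. The two halves of an idle block have the same color, and those of a special block have different colors. Hence the flag is found by one randomized equality test on the color sequences of the completed blocks. In the unfinished block, the local strings can differ only where one of them shows the head. The sensors announce these positions and reveal the symbols there. Sensor 1 then knows the whole unfinished block and announces the state of the recognizer. Thus $C(\ell)=O(\log\ell)$. ∎

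### C. Examples of intermediate cost

Fix an integer $j\ge2$. Both examples have two sensors and use delimiters $\#_1,\dots,\#_j$ seen by both.

*Example 3 (estimation cost $\Theta(\log^j\ell)$).* A data symbol is a pair of bits, one for each sensor. A *1-block* is a sequence of data symbols followed by $\#_1$, in which sensor 1 reads exactly one $1$. Its value is the bit of sensor 2 at that position. For $2\le i\le j$, an *$i$-block* is a non-empty sequence of $(i-1)$-blocks whose values form a word $0^n1^{n'}$, followed by $\#_i$. Its value is $n \bmod 2$.

The automaton reads one $j$-block and has no transition when it sees a violation of this format. It records:

- the kind of the last symbol;
- the selected bit of the unfinished 1-block, if there is one yet;
- for every other unfinished block, the parity of the number of completed sub-blocks of value $0$, and whether one of value $1$ has occurred;
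- after $\#_j$, the value of the $j$-block.

A 1-block is evaluated with $O(\log\ell)$ bits. Bisection among the sub-blocks then evaluates an $i$-block, or the record of an unfinished one, with $O(\log^i\ell)$ bits. Hence $C(\ell)=O(\log^j\ell)$.

For the lower bound we use two published results on partial Boolean functions. Let $R$ denote bounded-error randomized query complexity. The sabotage complexity $RS(g)$ is the worst-case expected number of queries needed to find a blank in a partially blanked input that is consistent with both values of $g$.

- The $i$-fold composition of $g$ satisfies $R(g^{\circ i})\ge RS(g)^i/3$ [14, Corollary 20].
- If each of the $n$ input bits of $F$ is specified by a table of $n^{256}$ bits held by one party and a pointer held by the other, then computing $F$ takes $\Omega(R(F)\log n)$ bits of randomized communication [15, Theorem 1 and Section 2].

Let $g$ map $0^n1^{m-n}$ to $n\bmod2$. Each of the $m$ inputs $0^n{*}1^{m-n-1}$ is consistent with both values. Finding the blank identifies $n$ by queries with three possible answers, so $RS(g)\ge\log_3m$.

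Now take $j$-blocks in which each block above level 1 has $m$ sub-blocks, and each 1-block has $m^{256(j-1)}$ data symbols. Their value is $g^{\circ(j-1)}$ composed with the table look-ups, so computing it takes $\Omega(\log^jm)$ bits. Their length is polynomial in $m$. Therefore $C(\ell)=\Theta(\log^j\ell)$. ∎

*Example 4 (decision cost $\Theta(\ell^{1-1/j})$).* A data symbol now has $j$ tracks, each holding one bit per sensor. A *hit* on a track means that both bits are $1$. A *0-block* is a data symbol. For $1\le i\le j$, an *$i$-block* is a non-empty sequence of $(i-1)$-blocks followed by $\#_i$, subject to two conditions:

- Either every sub-block contains a hit on track $i$, or none does. The value of the block is $1$ or $0$ accordingly.
- For $i\ge2$, this value is the disjunction of the values of the sub-blocks.

A finite automaton reads one $j$-block and checks these conditions at the delimiters. Let $f=1$ at the estimates reached by a complete $j$-block of value $1$, and $f=0$ elsewhere.

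An $i$-block with $n$ data symbols can be evaluated by exchanging at most $n^{1-1/i}$ pairs of bits. For $i=1$, one pair suffices. For $i\ge2$, let $k$ be the number of sub-blocks. If $k\ge n^{1/i}$, exchange track $i$ of the shortest sub-block. Otherwise evaluate all sub-blocks recursively. By concavity, the number of pairs is then at most

$$k\,(n/k)^{1-1/(i-1)}\le n^{1-1/i}.$$

Thus $C_f(\ell)=O(\ell^{1-1/j})$.

Conversely, take an instance of set disjointness whose pairs of bits are indexed by the $m^{j-1}$ vectors in $\mathbb Z_m^j$ with coordinate sum zero. Form a $j$-block with $m$ sub-blocks at every level. Address its data symbols by $(\nu_1,\dots,\nu_j)\in\mathbb Z_m^j$, where $\nu_i$ numbers the sub-blocks of an $i$-block. On track $i$ at this address, place the pair whose index is obtained by adjusting $\nu_i$ to make the sum zero. Each sensor can construct its string without communication.

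Consider the $i$-block with address $(\nu_{i+1},\dots,\nu_j)$. Each of its sub-blocks shows on track $i$ exactly those pairs whose index ends in this address. Both conditions therefore hold, and the value of the $j$-block says whether the instance has a hit. By Example 2, this takes $\Omega(m^{j-1})$ bits. The length is $\Theta(m^j)$, so $C_f(\ell)=\Theta(\ell^{1-1/j})$. ∎

## V. Conclusions

For a finite state machine with two sensors, the randomized communication needed for exact estimation on feasible strings is polylogarithmic or linear, according to whether a hidden switch is absent or present. For functions of the estimate, the cost is linear or saves a power of the horizon. Examples 3 and 4 show that both exponents must depend on the machine, and Proposition 5 shows that the dividing line cannot be computed.

Three questions are not settled here. First, the protocols economize on communication only: each sensor stores its own string, and we give no efficient bound on its local computation. Second, Corollary 1 is only a sufficient condition for error-free fusion. Third, the linear lower bounds are restricted to two sensors, or to the traffic between two groups of sensors. A latch triggered by $111$, with each of three sensors seeing a different two of the three bits, has a hidden switch. Its estimation problem is three-party number-on-forehead disjointness, for which [16] proves a lower bound of $\Omega(\sqrt\ell)$. Extending Theorem 1(b) to three sensors would make that bound linear.
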